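\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\hel}{\mathfrak h}
\newcommand{\eps}{\varepsilon}

\title{Identifiability and inference for noisy nonlinear Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

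\begin{abstract}
Recorded event times often contain false detections. The spectral approach to this problem requires a linear Hawkes process, which rules out inhibition. We study a stationary nonlinear Hawkes process of any dimension, superposed with independent Poisson processes of unknown intensities. For signed, piecewise continuous kernels, and under moment conditions, we prove that the law of the observation determines the interaction graph and the noise level of every subprocess that has an outgoing interaction. This holds for the rectified linear link. It also holds for unknown positive, strictly increasing and regular links, provided that the links are bounded or the kernels decay exponentially. In that case the kernels are identified up to scale, and the remaining noise levels are not identifiable. For bounded links and finite memory, unknown rates of missed events are identifiable too, under a non-degeneracy condition at the end of the memory. Finally, for a class of known bounded links that includes the logistic one, with finite memory, no missed events and an outgoing interaction from every subprocess, we show that Poisson noise leaves the local minimax rate of estimation unchanged and that maximum likelihood is efficient in regular parametric submodels.
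\end{abstract}

\section{Introduction}

A Hawkes process \citep{Hawkes1971} describes events whose rate depends on earlier events. Its nonlinear version \citep{BM1996} passes the effect of the past through a link function, so that an event may lower a rate as well as raise it. This is needed for spike trains, where inhibition and refractoriness are the rule. Likelihood and Bayesian methods are available for this model when the record is exact \citep{BMS2023,SRR2024}.

Real records contain false events and miss true ones \citep{Lund2000}. Motivated by false spike detections, \citet{BCMS2024} studied a linear Hawkes process superposed with a Poisson process of unknown intensity, and estimated it from its Bartlett spectrum. They found that identifiability is the main obstacle. With exponential kernels it fails in dimension one, and in dimension two it depends on the interaction graph. They left three directions open: higher dimensions, missed events and nonlinear processes. They regarded the last as especially difficult, because the spectral formulas exist only for linear processes.

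This paper treats the nonlinear model in every dimension. Under the regularity and moment conditions of Assumption~\ref{ass:base}, we obtain the following results.
\begin{enumerate}
\item The law of the noisy process determines the noise level of each subprocess that acts on some subprocess, possibly itself. No knowledge of the graph is required. We prove this for unknown positive, strictly increasing links that are regular at the origin, when the links are bounded or the kernels decay exponentially (Theorem~\ref{thm:main}). We also prove it for the rectified linear link (Theorem~\ref{thm:relu}).
\item Unknown detection probabilities are identifiable together with the noise levels, for unknown bounded, smooth, increasing links and compactly supported kernels satisfying a non-degeneracy condition (Theorem~\ref{thm:missed}).
\item For known links such as the logistic one, with finite memory, no missed events and an outgoing interaction from every subprocess, the identification is Lipschitz stable (Proposition~\ref{prop:stab}). This yields the noise-free local minimax rate for the kernels (Theorem~\ref{thm:rate}) and the efficiency of maximum likelihood (Theorem~\ref{thm:mle}).
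\end{enumerate}

The main idea is the following. Once an event is older than the memory of a Hawkes process, it has no effect on the intensity. In the noisy process it still matters, because it helps to decide whether a more recent event was true. This dependence gives a $2\times2$ determinant that is exactly proportional to one noise level (Lemma~\ref{lem:det}). Infinite memory, and the degenerate case where old events carry no such information, require separate arguments.

Section~\ref{sec:janossy} introduces the quantities that replace the spectrum. Sections~\ref{sec:ident}, \ref{sec:missed} and~\ref{sec:est} state the results, which are proved in the appendices.

\subsection{Mathematical setting}

Let $H=(H_1,\dots,H_d)$ be a stationary point process on $\RR$ whose intensities, with respect to its natural filtration, are
\begin{equation}\label{eq:model}
\lambda_i(t)=\varphi_i\Big(\sum_{j=1}^d\int_{(-\infty,t)}h_{ij}(t-s)\,H_j(\dd s)\Big),\qquad 1\le i\le d.
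\end{equation}
The functions $\varphi_i:\RR\to\RR_{\ge0}$ are the links, and the functions $h_{ij}:\RR\to\RR$ are the kernels. We set $\mu_i=\varphi_i(0)$ and call the indices $1,\dots,d$ types. The following assumption holds throughout.

\begin{assumption}\label{ass:base}
The links are Lipschitz with constant $c_\varphi$, and $\mu_i>0$. The kernels vanish on $(-\infty,0]$ and are left-continuous, with finitely many discontinuities, all of them jumps. They tend to $0$ at infinity, and $\int t|h_{ij}(t)|\,\dd t<\infty$. The number of events of $H$ in $[0,1]$ has a finite exponential moment of some positive order.
\end{assumption}

The last condition holds if the links are bounded. It also holds for the process constructed by \citet{BM1996} when $(c_\varphi\|h_{ij}\|_1)_{ij}$ has spectral radius less than one. That process is dominated by a stable linear Hawkes process, which has exponential moments \citep{Leblanc2025}.

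\begin{definition}
Let $P_1,\dots,P_d$ be Poisson processes with intensities $\nu_1,\dots,\nu_d\ge0$, independent of each other and of $H$. The \emph{noisy process} is the superposition $N=H+P$, observed without the origin of its points. The \emph{horizon} of type $k$ is $A_k=\sup\{t:h_{ik}(t)\ne0\text{ for some }i\}$. Type $k$ is a \emph{sink} if $h_{ik}=0$ for all $i$, including $i=k$.
\end{definition}

Primes always refer to a second model of the same dimension, and derivatives are written with a dot. The sum of the entries of a vector $\delta$ is $\bar\delta$.

\subsection{Related works}

The closest work is \citet{BCMS2024}, which assumes a linear model and a common noise level. Besides its spectral results, it proves identifiability from the full law for the univariate exponential model. Also in the linear setting, \citet{Loison2025} separate signal from noise with the help of marks, and \citet{Trouleau2021} use cumulants to handle random time shifts. \citet{Jung2026} use third-order cumulants for local identification in the presence of a latent common signal. \citet{Beraha2026} compute Palm distributions of superpositions and apply them to minimum contrast estimation.

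For nonlinear processes without noise, identifiability with known links is studied by \citet{BMS2023} and \citet{SRR2024}. The latter also allow an unknown constant to be added to the link. This differs from noise, because the events produced by that constant act on the process. We know of no earlier identifiability theorem or estimation rate for a nonlinear Hawkes process under Poisson noise of unknown intensity.

Several of our tools have precedents. Conditioning on a long empty interval and letting points coalesce are both used by \citet{Petrillo2026} to decide when a linear Hawkes process is a Cox process. Regeneration at empty intervals is developed by \citet{Costa2020} and \citet{SRR2024}. That superposition creates new interactions in a Markov point process is discussed by \citet{Lieshout2000}. Our use of old events is analogous to the use of distant lags as instruments for an autoregression observed in white noise \citep{Pagano1974}. Minimax lower bounds for linear Hawkes processes go back to \citet{RBS2010}.

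\section{Janossy analysis}\label{sec:janossy}

\subsection{The process started from an empty past}

A point is a pair $x=(t_x,k_x)$ of a time and a type. A configuration $\xi$ is a finite set of points with distinct times. Inside an argument, commas denote unions. For $\delta\in\RR^d$, put $\delta^\xi=\prod_{x\in\xi}\delta_{k_x}$. On a time interval, $\int\dd\xi$ stands for $\sum_{n\ge0}\frac1{n!}\sum_{k_1,\dots,k_n}\int\dd t_1\cdots\dd t_n$.

Let $S_i(t\mid\xi)=\sum_{x\in\xi}h_{ik_x}(t-t_x)$ and $\lambda_i(t\mid\xi)=\varphi_i(S_i(t\mid\xi))$. For $\max_{x\in\xi}t_x\le t\le\infty$, define
\begin{equation}\label{eq:w}
w_t(\xi)=\prod_{x\in\xi}\lambda_{k_x}(t_x\mid\xi)\;\exp\Big(-\sum_i\int_{-\infty}^t\big(\lambda_i(s\mid\xi)-\mu_i\big)\,\dd s\Big),\qquad w=w_\infty .
\end{equation}
The process \eqref{eq:model} started at time $0$ from an empty past does not explode. Its density on $(0,t]$ is $\mathrm e^{-\bar\mu t}w_t$ \citep[Chapter~7]{DVJ2003}. The weights are invariant under time translation, and
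\begin{equation}\label{eq:last}
w_t\big(\xi,(t,i)\big)=\lambda_i(t\mid\xi)\,w_t(\xi)\quad\text{when $\xi$ precedes $t$.}
\end{equation}

A configuration is \emph{regular} if no difference of two of its times is a discontinuity of a kernel of the models under consideration. Regular configurations form an open set of full measure, on which $w_t(\xi)$ is jointly continuous in $(t,\xi)$, including at $t=\infty$.

If $\xi\cup\{x\}$ is regular, then $w_t(x^n,\xi)$ denotes the limit obtained from $n$ distinct points of type $k_x$ whose times increase to $t_x$. We call $x^n$ a \emph{burst}. Its contribution to later inputs is $n$ times that of $x$, and its points act on one another through $h_{k_xk_x}(0+)$. Identities between weights that hold at regular configurations extend to bursts.

\subsection{Superposition}

For $\delta\in\RR^d$ and a function $v$ of configurations, set
\[
(T_\delta v)(\eta)=\sum_{\xi\subset\eta}\delta^{\eta\setminus\xi}\,v(\xi).
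\]
Then $T_\delta T_{\delta'}=T_{\delta+\delta'}$, and $T_0$ is the identity.

\begin{proposition}\label{prop:restart}
The law of $N$ determines $T_\nu w_t$ at all regular configurations. Hence, if $N$ and $N'$ have the same law, then at regular configurations
\begin{equation}\label{eq:shift}
w_t'=T_\delta w_t,\qquad\text{where }\delta=\nu-\nu'.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:restart}.
\end{proof}

Equations~\eqref{eq:last} and~\eqref{eq:shift} give, whenever $\eta$ precedes $t$ and $\eta\cup\{(t,i)\}$ is regular,
\begin{equation}\label{eq:filter}
\big(\lambda_i'(t\mid\eta)-\delta_i\big)\,w_t'(\eta)=\sum_{\xi\subset\eta}\delta^{\eta\setminus\xi}\,w_t(\xi)\,\lambda_i(t\mid\xi).
\end{equation}
Taking $\eta=\emptyset$ and then $\eta=\{x\}$ with $x=(0,j)$, we obtain
\begin{equation}\label{eq:one}
\mu_i'=\mu_i+\delta_i,\qquad w_t'(x)\big(\varphi_i'(h_{ij}'(t))-\mu_i'\big)=w_t(x)\big(\varphi_i(h_{ij}(t))-\mu_i\big).
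\end{equation}
Both $w_t(x)$ and $w_t'(x)=w_t(x)+\delta_j$ are positive. For all links considered below, $\varphi_i(s)-\mu_i$ has the sign of $s$. So $h_{ij}$ and $h_{ij}'$ have the same sign outside a finite set, and the two models have the same graph, horizons and sinks. The difficulty is to prove that $\delta$ vanishes.

\section{The noisy nonlinear Hawkes process}\label{sec:ident}

\subsection{Unknown links}

\begin{assumption}\label{ass:link}
Each link is positive, strictly increasing and $C^1$ near $0$, with $\dot\varphi_i(0)>0$. Moreover, either all links are bounded, or all kernels are $O(\mathrm e^{-ct})$ for some $c>0$.
\end{assumption}

Examples are the softplus link with exponential or compactly supported kernels, and the logistic link with any kernels allowed by Assumption~\ref{ass:base}.

Two changes of parameters leave the law of $N$ unchanged. One may multiply a row of kernels by a positive constant and rescale the corresponding link. One may also move noise into the link of a sink $k$, replacing $(\varphi_k,\nu_k)$ by $(\varphi_k+a,\nu_k-a)$ with $0\le a\le\nu_k$. Our main result says that there is no other ambiguity.

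\begin{theorem}[Identifiability with unknown links]\label{thm:main}
Let two models satisfy Assumptions~\ref{ass:base} and~\ref{ass:link}, and suppose that $N$ and $N'$ have the same law. Then the models have the same sinks, and
\[
\nu_k=\nu_k'\quad\text{for every type $k$ that is not a sink.}
\]
Moreover, there are constants $c_i>0$ such that $h_{ij}'=c_ih_{ij}$ for all $i,j$, and
\[
\varphi_i'(c_is)+\nu_i'=\varphi_i(s)+\nu_i
\]
for every $s$ that is a finite sum of values of $h_{i1},\dots,h_{id}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

In particular, if there is no sink, then $\nu$ and the law of $H$ are identifiable. If the noise level is common to all types, a single non-zero kernel suffices.

\subsection{The rectified linear model}

The link $\varphi_i(s)=(\mu_i+s)_+$ is not covered by Assumption~\ref{ass:link}, because intensities can vanish.

\begin{theorem}[Identifiability with the rectified link]\label{thm:relu}
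In the model with links $(\mu_i+s)_+$, under Assumption~\ref{ass:base}, the law of $N$ determines $\nu_k$ for every type $k$ that is not a sink. It also determines $\mu_i+\nu_i$ and the function $\max(h_{ij},-\mu_i)$ for all $i,j$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:relu}.
\end{proof}

\begin{corollary}
In this model, let $h_{ij}(t)=\alpha_{ij}\mathrm e^{-\beta_{ij}t}$ for $t>0$, with $\alpha_{ij}\in\RR$ and $\beta_{ij}>0$, and let the noise level be common to all types. If $\alpha\ne0$, then the law of $N$ determines $\nu$, $\mu$, $\alpha$ and every $\beta_{ij}$ for which $\alpha_{ij}\ne0$.
\end{corollary}
\begin{proof}
Some type is not a sink, so $\nu$ and $\mu$ are determined. For large $t$ we have $h_{ij}(t)>-\mu_i$, so $h_{ij}(t)$ is determined.
\end{proof}

For $d=1$ and $\alpha>0$, this is the distributional result of \citet{BCMS2024}. The corollary also shows that, except for $\alpha=0$, all their spectrally non-identifiable bivariate models are identifiable from the law.

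\section{Missed events}\label{sec:missed}

Suppose now that each event of $H_i$ is recorded independently with an unknown probability $p_i\in(0,1]$. Missed events still act on the intensities. The observation $N$ is the superposition of the recorded events and $P$.

\begin{assumption}\label{ass:edge}
The links are positive, bounded and $C^1$, with positive derivatives. There are a number $A>0$, a positive nondecreasing function $g$ and an invertible matrix $\Gamma$ such that the kernels vanish on $(A,\infty)$ and
\[
\varphi_i\big(h_{ij}(A-s)\big)-\mu_i=g(s)\big(\Gamma_{ij}+o(1)\big)\qquad\text{as }s\downarrow0 .
\]
\end{assumption}

For $d=1$, the condition on the kernel holds whenever it is non-zero, compactly supported and monotone near the right end of its support. In any dimension, for kernels truncated at $A$, it holds with $g=1$ unless the matrix $(h_{ij}(A))_{ij}$ lies in a closed Lebesgue-null set.

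\begin{theorem}[False and missed events]\label{thm:missed}
Let two models satisfy Assumptions~\ref{ass:base} and~\ref{ass:edge}, each with its own links and its own $(A,g,\Gamma)$. If the observations have the same law, then $p=p'$, $\nu=\nu'$, and $H$ and $H'$ have the same law. The kernels and links are related as in Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:missed}.
\end{proof}

\begin{remark}
The invertibility of $\Gamma$ cannot simply be dropped. Give the events of a univariate process independent labels $1$ and $2$, with probabilities $a$ and $1-a$. The result is a bivariate process with links $a\varphi$ and $(1-a)\varphi$, four equal kernels and a matrix $\Gamma$ of rank one. The observed law depends on $(a,p_1,p_2)$ only through $ap_1$ and $(1-a)p_2$.
\end{remark}

\section{Estimation}\label{sec:est}

\subsection{General setting}

We return to $N=H+P$, now observed on $[0,T]$.

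\begin{assumption}\label{ass:est}
The links are $\varphi_i=\psi_i(b_i+\cdot)$. Each $\psi_i$ is known, positive, bounded and $C^2$, with $\dot\psi_i>0$, and the first two derivatives of $\log\psi_i$ are bounded. For each $i$, either $\inf\psi_i>0$ or $\log\psi_i$ has a negative second derivative everywhere.
\end{assumption}

Fix $A,K>0$. Let $\cK$ be the set of parameters $\theta=(b,\nu,h)$ with $|b_i|\le K$, $0\le\nu_i\le K$, and kernels as in Assumption~\ref{ass:base} that are bounded by $K$ and vanish on $(A,\infty)$. For $q\in\{2,\infty\}$, write $\|\theta\|_q=|b|+|\nu|+\sum_{i,j}\|h_{ij}\|_q$.

Whenever $N$ has been empty for a time $A$, so has $H$, and both restart from an empty past. Let $\sigma_0$ be the first $t\ge A$ such that $N$ has no event in $(t-A,t]$. Let $\sigma_{m+1}$ be the first such time after the first event following $\sigma_m$. The \emph{cycles} $(\sigma_m,\sigma_{m+1}]$, shifted to the origin, are independent with a common law $Q_\theta$. A cycle $\eta$ has length $\ell=A+\max_{x\in\eta}t_x$ and density
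\begin{equation}\label{eq:cycle}
f_\theta(\eta)=\mathrm e^{-(\bar\mu+\bar\nu)\ell}\,(T_\nu w_\ell)(\eta).
\end{equation}
Let $\hel(Q_\theta,Q_{\theta'})=\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\|_2$ be the Hellinger distance.

\begin{proposition}[Stability]\label{prop:stab}
Under Assumption~\ref{ass:est}, let $\theta^\circ\in\cK$ have no sink. There are $r,C>0$ such that
\[
\|\theta-\theta'\|_2\le C\,\hel(Q_\theta,Q_{\theta'})
\]
for all $\theta,\theta'\in\cK$ with $\|\theta-\theta^\circ\|_\infty\le r$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:stab}.
\end{proof}

\subsection{Asymptotic results}

For $\beta>0$, let $\cK_\beta\subset\cK$ consist of the parameters whose kernels have $\beta$-H\"older norm at most $K$ on $(0,A]$, this norm including the supremum norm.

\begin{theorem}[Minimax rate]\label{thm:rate}
Under Assumption~\ref{ass:est}, there is an estimator $\hat\theta_T$, depending only on $(\psi,A,K,\beta)$, with the following property. Let $\theta^\circ\in\cK_\beta$ have no sink, and let its kernels have H\"older norms less than $K$. Let $V=\{\theta\in\cK_\beta:\|\theta-\theta^\circ\|_\infty\le r\}$, with $r>0$ small enough. There are $c,C>0$ such that, for large $T$,
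\[
c\,T^{-\frac\beta{2\beta+1}}\le\inf_{\tilde\theta}\sup_{\theta\in V}\EE_\theta\|\tilde\theta-\theta\|_2\le\sup_{\theta\in V}\EE_\theta\|\hat\theta_T-\theta\|_2\le C\,T^{-\frac\beta{2\beta+1}} .
\]
The lower bound holds even for estimators $\tilde\theta$ that observe $H$ and $P$ separately.
\end{theorem}

\begin{theorem}[Efficiency]\label{thm:mle}
Under Assumption~\ref{ass:est}, let $u\mapsto\theta(u)\in\cK$ be an injective map on a compact convex subset of a Euclidean space, of class $C^2$ for $\|\cdot\|_\infty$ and with positive noise levels. Suppose that the true value $u_0$ is interior, that $\theta(u_0)$ has no sink, and that the derivative at $u_0$ is injective for $\|\cdot\|_2$. Then the Fisher information $I$ of a cycle at $u_0$ is positive definite. A maximiser $\hat u_T$ of the product of \eqref{eq:cycle} over the complete cycles in $[0,T]$ satisfies
\[
\sqrt T\,(\hat u_T-u_0)\xrightarrow{\ d\ }\mathcal N\big(0,\ \EE[\ell]\,I^{-1}\big).
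\]
The experiment of observing $N$ on $[0,T]$ is locally asymptotically normal with information $I/\EE[\ell]$, and $\hat u_T$ is asymptotically efficient.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:rate} and~\ref{thm:mle}]
See Appendix~\ref{app:est}.
\end{proof}

\section{Discussion}

In the models studied here, false detections can be separated from a nonlinear network without knowing their rate, the graph or the link. The only exception concerns subprocesses that act on nothing. Since a refractory period is a self-interaction, this exception should rarely concern spike trains.

Several questions remain. Theorem~\ref{thm:main} does not cover unbounded links combined with kernels that decay more slowly than exponentially. Theorem~\ref{thm:missed} gives a sufficient condition and does not classify the exceptions. The estimation results require known bounded links and finite memory, and exclude missed events. Their constants are not quantified in terms of the dimension or the noise level, and the estimator of Theorem~\ref{thm:rate} is a theoretical one. We have not carried out a numerical study.

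\appendix

\section{Proof of Proposition~\ref{prop:restart}}\label{app:restart}

Put $B(s)=\sum_i\sum_{x\in H,\,t_x\le0}|h_{ik_x}(s-t_x)|$ and $G(u)=\sum_{i,j}\int_u^\infty|h_{ij}|$. For $r\ge0$,
\[
\int_r^\infty B(s)\,\dd s\le\sum_{m\ge0}G(r+m)\,H\big((-m-1,-m]\big),
\]
where $H$ counts all types. The sum $\sum_mG(r+m)$ is finite and tends to $0$ as $r\to\infty$. So $\int_0^\infty B<\infty$ almost surely. By Jensen's inequality and stationarity, we can fix $r$ such that $\exp(c_\varphi\int_r^\infty B)$ is integrable.

Given the past up to time $0$, write the probability that $H$ is empty on $(0,L]$ as $\mathrm e^{-\bar\mu L}V_L$. As $L\to\infty$, $V_L$ converges almost surely to a positive limit. Since intensities are nonnegative, $V_L\le\exp(\bar\mu r+c_\varphi\int_r^\infty B)$.

Given this past and this empty interval, couple $H$ after time $L$ with a process started from an empty past. The probability that they ever differ is at most $c_\varphi\int_L^\infty B$. Hence, conditionally only on $N$ being empty on $(0,L]$, the law of $N$ on $(L,L+t]$ is within total variation distance
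\[
\EE\Big[V_L\min\Big(1,c_\varphi\int_L^\infty B\Big)\Big]\Big/\EE[V_L]
\]
of the law of the noisy process started from an empty past. This bound tends to $0$ by dominated convergence.

The limit law has density $\mathrm e^{-(\bar\mu+\bar\nu)t}T_\nu w_t$, as one sees by summing over the possible sets of true events. Dividing by the value at $\emptyset$ determines $T_\nu w_t$ almost everywhere. Continuity and translation invariance complete the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Consider a model satisfying Assumptions~\ref{ass:base} and~\ref{ass:link}, so that all weights are positive. Let $D$ be a non-empty set of types, none of which is a sink. Points with type in $D$ are \emph{$D$-points}, and the others are \emph{clean}. For a clean configuration $\zeta$ and a configuration $\eta$ of $D$-points, set
\[
\rho(y\mid\zeta)=\frac{w(\zeta,y)}{w(\zeta)},\qquad R(\eta\mid\zeta)=w(\zeta,\eta)-w(\zeta)\prod_{y\in\eta}\rho(y\mid\zeta).
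\]
We say that $D$ \emph{factorises} if $R(\eta\mid\zeta)=0$ whenever $\zeta\cup\eta$ is regular. Otherwise, a \emph{witness} is a regular pair $(\zeta,\eta)$ with $R(\eta\mid\zeta)\ne0$ and with $|\eta|$ minimal among all such pairs. A witness remains one when its times are slightly moved. By minimality, for $y\in\xi\subset\eta$,
\begin{equation}\label{eq:witness}
w(\zeta,\xi)-\rho(y\mid\zeta)\,w(\zeta,\xi\setminus y)=
\begin{cases}R(\eta\mid\zeta)&\text{if }\xi=\eta,\\0&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:burst}
Suppose that $D$ factorises, and let $x=(0,k)$ with $k\in D$. For every configuration $\xi$ in $(0,\infty)$ such that $\xi\cup\{x\}$ is regular,
\begin{equation}\label{eq:kappa}
\frac{w(x,\xi)}{w(x)\,w(\xi)}=\prod_{z\in\xi}\kappa(z),\qquad\text{where }\kappa(s,l)=\lim_{n\to\infty}\varphi_l\big(nh_{lk}(s)\big)^{1/n}.
\end{equation}
\end{lemma}

\begin{proof}
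Let $L(\xi)$ be the left-hand side. Factorisation gives $w(x^n,\xi)/w(x^n)=w(\xi)L(\xi)^n$. By \eqref{eq:w}, the same ratio equals
\[
\prod_{z\in\xi}\varphi_{k_z}\big(nh_{k_zk}(t_z)+S_{k_z}(t_z\mid\xi)\big)\,
\exp\Big(-\sum_i\int_0^\infty\big[\varphi_i\big(nh_{ik}(s)+S_i(s\mid\xi)\big)-\varphi_i\big(nh_{ik}(s)\big)\big]\dd s\Big).
\]
The exponent is bounded uniformly in $n$, because the links are Lipschitz. Take $n$-th roots. The case $\xi=\{z\}$ shows that $\kappa(z)$ exists and equals $L(z)>0$.

In general, a fixed shift $S$ does not change the limit of $\varphi_l(nh+S)^{1/n}$. This is clear if $h=0$. If $h\ne0$, then $\varphi_l(nh+S)$ lies between $\varphi_l((n-m)h)$ and $\varphi_l((n+m)h)$ for any integer $m\ge|S/h|$.
\end{proof}

\begin{lemma}\label{lem:det}
Suppose that some witness has only $D$-points of finite horizon. Then there are a witness $(\zeta,\eta)$, a point $y\in\eta$ and a point $z=(t,i)$ later than $\zeta\cup\eta$, with $\zeta\cup\eta\cup\{z\}$ regular, such that
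\begin{equation}\label{eq:probe}
h_{ik_y}(t-t_y)\ne0,\qquad t>t_x+A_{k_x}\quad\text{for all }x\in\omega:=\eta\setminus y .
\end{equation}
For any such choice, define
\[
\Delta(v)=v(\zeta,\eta,z)\,v(\zeta,y)-v(\zeta,y,z)\,v(\zeta,\eta).
\]
There is a number $c\ne0$, continuous in the times, such that
\begin{equation}\label{eq:det}
\Delta(T_\delta w_t)=c\,\delta_{k_y}\qquad\text{for every $\delta$ that vanishes outside $D$.}
\end{equation}
\end{lemma}

\begin{proof}
Move the witness slightly so that the times $t_x+A_{k_x}$, $x\in\eta$, differ from one another and from the times of $\zeta$. Let $y$ attain their maximum $t^*$. The ratios $w(\zeta,\xi)/w(\zeta)$, $\xi\subset\eta$, do not depend on the points of $\zeta$ after $t^*$, so we delete those points. By the definition of the horizon and left-continuity, we can then choose $i$ and $t<t^*$, close to $t^*$, as required.

After time $t$, the points of $\omega$ affect no intensity. So for $\omega_0\subset\omega$ we have $w_t(\zeta,\omega_0)=C_0w(\zeta,\omega_0)$ and $w_t(\zeta,\omega_0,y)=C_1w(\zeta,\omega_0,y)$, with $C_0,C_1>0$ independent of $\omega_0$. Put $\rho=w_t(\zeta,y)/w_t(\zeta)$ and $R_t=C_1R(\eta\mid\zeta)$. Equation~\eqref{eq:witness} becomes
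\[
w_t(\zeta,\omega_0,y)=\rho\,w_t(\zeta,\omega_0)+R_t\mathbf 1_{\omega_0=\omega}.
\]
Write $v=T_\delta w_t$, $a=\delta_{k_y}$, $\lambda^0=\lambda_i(t\mid\zeta)$ and $\lambda^1=\lambda_i(t\mid\zeta,y)$. Using \eqref{eq:last}, we find
\begin{align*}
v(\zeta,y)&=(a+\rho)\,w_t(\zeta),&
v(\zeta,y,z)&=\delta_iv(\zeta,y)+(a\lambda^0+\rho\lambda^1)\,w_t(\zeta),\\
v(\zeta,\eta)&=(a+\rho)\,v(\zeta,\omega)+R_t,&
v(\zeta,\eta,z)&=\delta_iv(\zeta,\eta)+(a\lambda^0+\rho\lambda^1)\,v(\zeta,\omega)+\lambda^1R_t .
\end{align*}
Therefore $\Delta(v)=a\,w_t(\zeta)R_t(\lambda^1-\lambda^0)$. Since $\varphi_i$ is strictly increasing, $\lambda^1\ne\lambda^0$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}}

By \eqref{eq:one}, the two models have the same horizons and sinks. In both, replace $(\varphi_k,\nu_k)$ by $(\varphi_k+\nu_k,0)$ for each sink $k$. This preserves the assumptions and the law of the observation. Let $\delta=\nu-\nu'$ and $D=\{k:\delta_k\ne0\}$, so that $D$ contains no sink. We suppose that $D\ne\emptyset$ and reach a contradiction in each of three cases.

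\paragraph{Case 1: $D$ factorises.}
By \eqref{eq:shift}, $w'(\zeta,\eta)=w(\zeta)\prod_{y\in\eta}(\rho(y\mid\zeta)+\delta_{k_y})$, so $D$ also factorises in the second model. Let $x=(0,k)$ with $k\in D$, and put $\rho=w(x)$. For clean $\zeta$ after time $0$, Lemma~\ref{lem:burst} applied to both models gives
\[
\delta_k+\rho\prod_{z\in\zeta}\kappa(z)=(\delta_k+\rho)\prod_{z\in\zeta}\kappa'(z).
\]
Comparing the cases $\zeta=\{z_1\}$, $\{z_2\}$ and $\{z_1,z_2\}$ yields
\[
\delk_k\rho\,(1-\kappa(z_1))(1-\kappa(z_2))=0 .
\]
Now $\kappa(z)=w(x,z)/(w(x)w(z))$ is continuous wherever $\{x,z\}$ is regular. Letting $z_2\to z_1$ shows that $\kappa=1$ at clean points. At $D$-points, $\kappa=1$ by factorisation. Hence $w(x,\xi)=\rho\,w(\xi)$ for almost every $\xi$ after time $0$.

Compare the Hawkes processes started at time $0$ from the pasts $\{x\}$ and $\emptyset$. Their likelihood ratio on $(0,t]$ is $w_t(x,\xi)/(\mu_kw_t(\xi))$. Its logarithm differs from $\log(\rho/\mu_k)$ by at most $c_\varphi\sum_i\int_t^\infty|h_{ik}|$, uniformly in $\xi$. The ratio has mean one, so it tends uniformly to one as $t\to\infty$. The two processes therefore have the same law. In particular their first events have the same hazard rates, so $\varphi_i(h_{ik})=\mu_i$ almost everywhere for all $i$. Thus $k$ is a sink, a contradiction.

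\paragraph{Case 2: some witness has only $D$-points of finite horizon.}
Apply Lemma~\ref{lem:det}. By \eqref{eq:last},
\begin{equation}\label{eq:detmodel}
\Delta(w_t')=w_t'(\zeta,\eta)\,w_t'(\zeta,y)\,\big(\lambda_i'(t\mid\zeta,\eta)-\lambda_i'(t\mid\zeta,y)\big).
\end{equation}
This vanishes by \eqref{eq:probe}, since the horizons of the two models agree. But \eqref{eq:shift} and \eqref{eq:det} give $\Delta(w_t')=c\,\delta_{k_y}\ne0$.

\paragraph{Case 3: some witness has a $D$-point of infinite horizon.}
Choose $i$ such that $h_{ik}$ has unbounded support, where $k$ is the type of that point. For a $D$-point $y$, put $a_y(t)=h_{ik_y}(t-t_y)$, and define $a_y'$ likewise. Call $y$ \emph{long} if $a_y$ has unbounded support. For the other points, $a_y(t)=a_y'(t)=0$ when $t$ is large. All limits below are as $t\to\infty$.

\emph{Step 1: an asymptotic identity.} Let $(\zeta,\eta)$ be any regular pair of a clean configuration and a configuration of $D$-points. Equation~\eqref{eq:filter} gives $\lambda_i'(t\mid\zeta)-\delta_i=\lambda_i(t\mid\zeta)$, and then
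\[
\big(\lambda_i'(t\mid\zeta,\eta)-\lambda_i'(t\mid\zeta)\big)\,w_t'(\zeta,\eta)=\sum_{\xi\subset\eta}\delta^{\eta\setminus\xi}w_t(\zeta,\xi)\big(\lambda_i(t\mid\zeta,\xi)-\lambda_i(t\mid\zeta)\big).
\]
All inputs tend to $0$, so the last difference is $(\dot\varphi_i(0)+o(1))\sum_{y\in\xi}a_y(t)$, and similarly in the second model. The case $\eta=\{y\}$ reads
\[
\dot\varphi_i'(0)\,a_y'(t)=(\pi_y+o(1))\,\dot\varphi_i(0)\,a_y(t),\qquad\pi_y=\frac{\rho(y\mid\zeta)}{\rho(y\mid\zeta)+\delta_{k_y}}\ne1 .
\]
If $y$ is long, $\pi_y$ is thus determined by the limit of $h_{ik_y}'/h_{ik_y}$ along $\{h_{ik_y}\ne0\}$. So $\pi_y$ depends only on the type of $y$. Since $\delta_{k_y}\ne0$, the same is true of $\rho_y:=\rho(y\mid\zeta)$.

For general $\eta$, let $m(t)=\max_{y\in\eta}|a_y(t)|$. With sums over $y$ restricted to long points, we obtain
\[
\sum_{\xi\subset\eta}\delta^{\eta\setminus\xi}w(\zeta,\xi)\Big(\sum_{y\in\xi}(1-\pi_y)a_y(t)-\sum_{y\in\eta\setminus\xi}\pi_ya_y(t)\Big)=o(m(t)).
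\]
Because $\delta_{k_y}\pi_y=(1-\pi_y)\rho_y$, the left-hand side is $T_\delta$ applied, in the variable $\eta$, to the left-hand side of the next display. Inverting $T_\delta$ gives
\begin{equation}\label{eq:tail}
\sum_{y\in\eta}(1-\pi_y)\,a_y(t)\,\big[w(\zeta,\eta)-\rho_y\,w(\zeta,\eta\setminus y)\big]=o(m(t)).
\end{equation}

\emph{Step 2: the tails are asymptotically invariant under shifts.} From now on, $(\zeta,\eta)$ and $m$ refer to the witness. By \eqref{eq:witness}, all brackets in \eqref{eq:tail} equal $R(\eta\mid\zeta)\ne0$. So $\sum_y(1-\pi_y)a_y(t)=o(m(t))$. The same holds after delaying one point $y$ by a small fixed $s>0$. Subtracting the two relations, we get
\begin{equation}\label{eq:slow}
a_y(t-s)-a_y(t)=o\big(m(t)+m(t-s)\big)\qquad\text{for all }y\in\eta .
\end{equation}
It follows that $m(t)=(1+o(1))\,m(t-s)$. Since $m$ is positive at arbitrarily large times, it cannot decay exponentially. By Assumption~\ref{ass:link}, the links are therefore bounded.

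\emph{Step 3: bounded links.} Let $D_0$ be the set of types in $\eta$. Iterating \eqref{eq:slow} gives $h_{ik}(t-u)-h_{ik}(t)=o(m(t))$ for all $k\in D_0$ and $u\in\RR$. Choose $t_n\to\infty$ such that $m(t_n)>0$ and $h_{ik}(t_n)/m(t_n)\to\gamma_k$ for $k\in D_0$. Then $\max_k|\gamma_k|=1$.

Give a long point $y$ with type in $D_0$ the \emph{charge} $e_y=(1-\pi_y)\gamma_{k_y}$, and give all other points charge $0$. Let $e(\xi)$ be the total charge of $\xi$. For every regular $\xi$ whose $D$-points have types in $D_0$, passing to the limit in \eqref{eq:tail} gives
\[
e(\xi)\,w(\xi)-\sum_{y\in\xi:\,e_y\ne0}e_y\,\rho_y\,w(\xi\setminus y)=0 .
\]
Let $\rho\in\RR^d$ have the entries $\rho_y$ on types of non-zero charge and $0$ elsewhere, and set $v=T_{-\rho}w$. The last display says that $T_\rho(ev)=0$. So $v(\xi)=0$ unless $e(\xi)=0$.

Let $x$ be the earliest point of non-zero charge in the witness. Put $\xi=(\zeta\cup\eta)\setminus x$, and let $\xi_-$ be the part of $\xi$ before $x$. Then
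\[
\rho_x^{-n}\,w(x^n,\xi)=\sum_{\chi\subset\xi}\rho^{\xi\setminus\chi}\sum_{j\ge0}\binom nj\rho_x^{-j}\,v(x^j,\chi).
\]
For each $\chi$, at most one $j$ contributes, so this is a polynomial in $n$. With $\xi_-$ in place of $\xi$, only $j=0$ contributes, so $\rho_x^{-n}w(x^n,\xi_-)$ is constant. The links are bounded and Lipschitz, so \eqref{eq:w} shows that $w(x^n,\xi)/w(x^n,\xi_-)$ is bounded in $n$. The polynomial is therefore bounded, hence constant. Its values at $n=0$ and $n=1$ give $w(x,\xi)=\rho_xw(\xi)$, contradicting \eqref{eq:witness}.

\paragraph{Conclusion.}
We have shown that $\delta=0$. In terms of the original parameters, \eqref{eq:filter} now reads
\[
\varphi_i'\big(S_i'(t\mid\xi)\big)+\nu_i'=\varphi_i\big(S_i(t\mid\xi)\big)+\nu_i .
\]
So $S_i$ and $S_i'$ order configurations in the same way. Let $a$ and $b$ be two non-zero values taken by kernels of row $i$ at regular lags, and let $a'$ and $b'$ be the corresponding values in the second model. Using bursts, we see that $na+mb$ and $na'+mb'$ have the same sign for all integers $n$ and $m$. Hence $a'/a=b'/b>0$. This common ratio is $c_i$; if the row vanishes, take $c_i=1$. Left-continuity extends both identities to the remaining lags. \qed

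\section{Proof of Theorem~\ref{thm:relu}}\label{app:relu}

Let $N$ and $N'$ have the same law. Put $\delta=\nu-\nu'$ and $a_i=h_{ii}(0+)$.

\paragraph{Step 1: for each $i$, either $\delta_i=0$ or $a_i=a_i'=0$.}
For $x=(0,i)$, consider the power series
\[
\Phi(u)=\sum_{n\ge0}\frac{u^n}{n!}\,w_0(x^n)=\sum_{n\ge0}\frac{u^n}{n!}\prod_{m=0}^{n-1}(\mu_i+ma_i)_+ .
\]
It equals $(1-a_iu)^{-\mu_i/a_i}$ if $a_i>0$ and $\mathrm e^{\mu_iu}$ if $a_i=0$. It is a non-constant polynomial if $a_i<0$. By \eqref{eq:shift}, $\Phi'(u)=\mathrm e^{\delta_iu}\Phi(u)$. The two series thus have the same radius of convergence and the same complex zeros, so $a_i$ and $a_i'$ have the same sign.

If they are positive, they are equal, and $(1-a_iu)^{-\delta_i/a_i}=\mathrm e^{\delta_iu}$. If they are negative, $\mathrm e^{\delta_iu}$ is a rational function. In both cases $\delta_i=0$.

\medskip
Now suppose that $\delta_k\ne0$ for a type $k$ that is not a sink. Exchanging the models if necessary, assume $\delta_k>0$, and let $x=(0,k)$. By Step~1, $a_k=0$, so all the weights $w_t(x^j)$ are positive. Below, $t>0$ is a continuity point of all kernels.

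\paragraph{Step 2: $h_{ik}\ge0$ for all $i$.}
Suppose that $h=h_{ik}(t)<0$. Then $h'=h_{ik}'(t)<0$ by \eqref{eq:one}. Equation~\eqref{eq:filter} for the burst $x^n$ gives
\[
(\mu_i'+nh')_+-\delta_i=\frac{\sum_j\binom nj\delta_k^{-j}\,w_t(x^j)\,(\mu_i+jh)_+}{\sum_j\binom nj\delta_k^{-j}\,w_t(x^j)} .
\]
Let $J$ be the largest $j$ with $\mu_i+jh>0$. The numerator is positive and $O(n^J)$, while the denominator is at least a positive multiple of $\binom n{J+1}$. So the right-hand side is positive and tends to $0$. The left-hand side is eventually constant, which is impossible.

\paragraph{Step 3: contradiction.}
By Step~2, $w_t(x^j)=\rho^j$ with $\rho=w_t(x)$. Choose $i$ and $t$ with $h=h_{ik}(t)>0$. By \eqref{eq:one}, $h_{ik}'(t)=\pi h$, where $\pi=\rho/(\rho+\delta_k)\in(0,1)$. Evaluate \eqref{eq:shift} at $x^n$ followed by a burst of two points at $(t,i)$, and divide by $w_t'(x^n)=(\rho+\delta_k)^n$. This gives
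\[
(\mu_i'+n\pi h)(\mu_i'+n\pi h+a_i')_+=\EE\big[\delta_i^2+2\delta_iY+Y(Y+a_i)_+\big],
\]
where $Y=\mu_i+hB$ and $B$ is binomial with parameters $n$ and $\pi$. As $n\to\infty$, dropping the positive parts changes each side by $o(1)$. Using $\mu_i'=\mu_i+\delta_i$, we get
\[
a_i'(\mu_i'+n\pi h)=a_i(\mu_i+n\pi h)+n\pi(1-\pi)h^2+o(1).
\]
Hence $a_i'\mu_i'=a_i\mu_i$ and $a_i'=a_i+(1-\pi)h$. The first equality and Step~1 give $a_i'=a_i$, which contradicts the second.

So $\delta_k=0$ for every type $k$ that is not a sink. The other assertions follow from \eqref{eq:one}, since $\varphi_i(h_{ij})-\mu_i=\max(h_{ij},-\mu_i)$. \qed

\section{Proof of Theorem~\ref{thm:missed}}\label{app:missed}

Put $r_i=p_i/p_i'$, $q_i=1-r_i$ and $\delta_i=(\nu_i-\nu_i')/p_i'$. Let $z$ be a bounded function of time and type, equal to $1$ outside a bounded interval, and let $G(z)=\EE\prod_{x\in H}z(x)$. This is finite, because the intensities are bounded. Equality of the observed laws gives
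\begin{equation}\label{eq:pgf}
G'(z)=\exp\Big(\sum_i\delta_i\int(z(s,i)-1)\,\dd s\Big)\,G(q+rz).
\end{equation}
It suffices to prove that $q=0$. Indeed, \eqref{eq:pgf} then says that $H$ with noise $\nu/p$ and $H'$ with noise $\nu'/p$ have the same law. There is no sink, since $\Gamma$ is invertible, so Theorem~\ref{thm:main} gives $\nu=\nu'$ and the remaining claims.

\paragraph{Step 1: a linear relation.}
For a bounded interval $W$ and a function $f$ of configurations in $W$ with $|f(\xi)|\le C^{1+|\xi|}$, define
\[
(\cT_Wf)(\eta)=\mathrm e^{-\bar\delta|W|}\sum_{\xi\subset\eta}\delta^{\eta\setminus\xi}\,r^\xi\int q^\omega f(\xi,\omega)\,\dd\omega .
\]
We use the standard identity
\begin{equation}\label{eq:sum}
\int\sum_{\xi\subset\eta}F(\xi,\eta\setminus\xi)\,\dd\eta=\iint F(\xi,\omega)\,\dd\xi\,\dd\omega
\end{equation}
for functions $F$ of two configurations. It shows that $\cT_W$ transforms generating functionals as in \eqref{eq:pgf}. In particular $\cT_W$ is injective and preserves total mass. If $W$ is split into two intervals, $\cT_W$ is the composition of the operators acting separately on the two parts.

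Set $\tau=A'$. Let $F_0$ and $F_0'$ be the densities of $H$ and $H'$ on $W=[-A,\tau]$. By \eqref{eq:pgf}, $F_0'=\cT_WF_0$. Next, take $z=1+u$ on $(\tau,\tau+s]\times\{i\}$ in \eqref{eq:pgf}, with $z$ arbitrary on $W$ and equal to $1$ elsewhere. Differentiate at $u=0$, divide by $s$ and let $s\downarrow0$. The intensities are bounded and almost surely continuous at $\tau$, so
\[
\lambda_i'\,\cT_WF_0=\cT_W\big((r_i\lambda_i+\delta_i)F_0\big),\qquad\text{where }\lambda_i=\lambda_i(\tau\mid\cdot),\quad\lambda_i'=\lambda_i'(\tau\mid\cdot).
\]
Almost everywhere, $\lambda_i'$ depends only on the points in $(0,\tau]$. We may therefore cancel the injective operator $\cT_{[-A,0]}$. Let $f_\alpha$ be the conditional density of $H$ on $(0,\tau]$ given its configuration $\alpha$ on $[-A,0]$. The density of $\alpha$ is positive. Hence, writing $\cT=\cT_{(0,\tau]}$, we have for almost every $\alpha$
\begin{equation}\label{eq:linear}
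\lambda_i'\,\cT f_\alpha=\cT\big((r_i\lambda_i(\tau\mid\alpha,\cdot)+\delta_i)f_\alpha\big)\qquad\text{almost everywhere.}
\end{equation}
This holds for $\alpha=\emptyset$, which is an atom. It also holds for $\alpha=\{x\}$ with $x=(\eps-A,j)$, for every $j$ and along some sequence $\eps\downarrow0$.

\paragraph{Step 2: eliminating the right-hand side.}
Let $I=(0,\eps]$ and $J=(\eps,\tau]$. The point $x$ affects no intensity after time $\eps$. So it does not affect $\lambda_i$, and $f_x(\xi)=a(\xi\cap I)f_\emptyset(\xi)$ for some function $a$. The function
\[
F=f_x-a(\emptyset)f_\emptyset
\]
therefore satisfies $\lambda_i'\cT F=\cT((r_i\lambda_i+\delta_i)F)$, and it vanishes on configurations with no point in $I$.

Fix a configuration $\zeta$ in $J$. Evaluate this relation at $\eta\cup\zeta$, and integrate over $\eta$ in $I$ against $(-q/r)^\eta\,\dd\eta$. For any bounded $\Lambda$ and any $f$ as above, \eqref{eq:sum} gives
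\[
\int(-q/r)^\eta\Lambda(\eta)\,(\cT_If)(\eta)\,\dd\eta=\mathrm e^{-\bar\delta\eps}\iint(-q\delta/r)^\chi\,q^\xi f(\xi)\sum_{\xi_0\subset\xi}(-1)^{|\xi_0|}\Lambda(\xi_0,\chi)\,\dd\xi\,\dd\chi .
\]
When $\Lambda=1$, only $\xi=\emptyset$ contributes. So the right-hand side of the relation integrates to $0$. We obtain, with $\xi$ and $\chi$ in $I$,
\begin{equation}\label{eq:comm}
\iint_{\xi\ne\emptyset}(-q\delta/r)^\chi\,q^\xi\,(\cT_JF)(\xi,\zeta)\sum_{\xi_0\subset\xi}(-1)^{|\xi_0|}\lambda_i'(\tau\mid\xi_0,\chi,\zeta)\,\dd\xi\,\dd\chi=0 .
\end{equation}
For almost every $\zeta$ in $(0,\tau)$, this holds for all small $\eps$ in the sequence.

\paragraph{Step 3: the leading term.}
Fix such a $\zeta$; constants may depend on it. Assumption~\ref{ass:edge} implies that $h_{kj}(A-s)/g(s)$ has a finite limit as $s\downarrow0$, which is non-zero exactly when $\Gamma_{kj}\ne0$. The same holds in the second model.

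Let $s$ be the earliest time in $\xi$. On $[s,\eps]$, the input due to $x$ is $O(g(\eps-s))$, because $g$ is nondecreasing. The links are bounded and Lipschitz, so
\[
|(\cT_JF)(\xi,\zeta)|\le C^{|\xi|}g(\eps-s).
\]
Pair the subsets $\xi_0$ that differ only by the earliest point of $\xi$. This bounds the alternating sum in \eqref{eq:comm} by $C2^{|\xi|}g'(s)$. Put $M_\eps=\int_0^\eps g(\eps-s)g'(s)\,\dd s>0$. The terms of \eqref{eq:comm} with $|\xi|\ge2$ or $\chi\ne\emptyset$ then add up to $O(\eps M_\eps)$.

In the remaining terms, $\chi=\emptyset$ and $\xi=\{y\}$ with $y=(s,k)$. Uniformly in $s\in(0,\eps)$,
\begin{align*}
a(y)-a(\emptyset)&=g(\eps-s)\big(\Gamma_{kj}/\mu_k+o(1)\big),\\
\lambda_i'(\tau\mid y,\zeta)-\lambda_i'(\tau\mid\zeta)&=g'(s)\big(c_{ik}(\zeta)+o(1)\big),\\
(\cT_Jf_\emptyset)(y,\zeta)&=\mu_k\,(\cT f_{(0,k)})(\zeta)+o(1).
\end{align*}
The first line holds because $a(\emptyset)\to1$ and
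\[
\frac{a(y)}{a(\emptyset)}=\frac{\varphi_k\big(h_{kj}(A-\eps+s)\big)}{\mu_k}\,\exp\big(O(\eps g(\eps-s))\big).
\]
The second holds because $\varphi_i'$ is $C^1$ with positive derivative, and there $c_{ik}(\zeta)\ne0$ whenever $\Gamma_{ik}'\ne0$. The third follows from dominated convergence.

Dividing \eqref{eq:comm} by $M_\eps$ and letting $\eps\to0$, we find
\[
\sum_k\Gamma_{kj}\,q_k\,c_{ik}(\zeta)\,(\cT f_{(0,k)})(\zeta)=0\qquad\text{for all }i,j .
\]
Since $\Gamma$ is invertible, $q_kc_{ik}(\zeta)(\cT f_{(0,k)})(\zeta)=0$ for all $i$ and $k$. Given $k$, choose $i$ with $\Gamma_{ik}'\ne0$. Then $q_k\cT f_{(0,k)}=0$ almost everywhere. As $\cT f_{(0,k)}$ has total mass one, $q_k=0$. \qed

\section{Proof of Proposition~\ref{prop:stab}}\label{app:stab}

\paragraph{Step 1: no set factorises under $\theta^\circ$.}
Suppose that $D\ne\emptyset$ factorises, and let $k\in D$. Put $\gamma_l=0$ if $\inf\psi_l>0$, and otherwise let $\gamma_l$ be the limit at $-\infty$ of the derivative of $\log\psi_l$. Since $\psi_l$ is bounded, the limit in \eqref{eq:kappa} satisfies $\log\kappa(s,l)=\gamma_l\min(h_{lk}(s),0)$. On the other hand, \eqref{eq:kappa} for a single point and \eqref{eq:w} give
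\[
\Big|\log\frac{\varphi_l(h_{lk}(s))}{\mu_l}-\log\kappa(s,l)\Big|\le2c_\varphi\sum_i\int_s^A|h_{ik}| .
\]
By Assumption~\ref{ass:est}, the left-hand side is at least $c|h_{lk}(s)|$ for some $c>0$. Indeed, on compact sets the derivative of $\log\varphi_l$ stays away from both $0$ and $\gamma_l$. Sum over $l$ and apply Gr\"onwall's lemma backwards from $A$. This shows that $k$ is a sink, contrary to the hypothesis.

\paragraph{Step 2: a triangular system for the noise.}
By Step~1, Lemma~\ref{lem:det} applies under $\theta^\circ$ to each non-empty $D$. Let $k(D)\in D$ be the type of the resulting point $y$. Let $U_D$ be a small neighbourhood of the times of $(\zeta,\eta,z)$, on which the conditions of the lemma hold and $c$ has constant sign. After translation, all these times lie in a common interval $(0,L)$ with $L\ge2A$. Set
\[
\Pi_D^\theta(\delta)=\int_{U_D}\big[\Delta(T_\delta w_t)-\Delta(w_t)\big],
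\]
where $w_t$ is computed under $\theta$. This is a polynomial in $\delta$ without constant term, and its coefficients are Lipschitz in $\theta$ for $\|\cdot\|_\infty$.

By \eqref{eq:det}, $\Pi_D^{\theta^\circ}(\delta)$ is a non-zero multiple of $\delta_{k(D)}$ when $\delta$ vanishes outside $D$. So on $[-K,K]^d$,
\[
|\delta_{k(D)}|\le C\Big(|\Pi_D^{\theta^\circ}(\delta)|+\sum_{l\notin D}|\delta_l|\Big).
\]
Start from $D=\{1,\dots,d\}$ and remove $k(D)$ at each step. This gives $|\delta|\le C\max_D|\Pi_D^{\theta^\circ}(\delta)|$, and hence
\begin{equation}\label{eq:tri}
|\delta|\le C\max_D|\Pi_D^\theta(\delta)|+Cr|\delta|\qquad\text{if }\|\theta-\theta^\circ\|_\infty\le r .
\end{equation}
Here and below, constants do not depend on $r\le1$, $\theta$ or $\theta'$.

\paragraph{Step 3: the other parameters.}
Let $\eps=\hel(Q_\theta,Q_{\theta'})$ and $\delta=\nu-\nu'$. The noisy process started from an empty past is determined on $(0,L]$ by its first $\lceil L/A\rceil$ cycles. So any statistic of it has laws at Hellinger distance $O(\eps)$ under the two parameters.

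The function $\mathrm e^{-(\bar\mu+\bar\nu)t}T_\nu w_t(\eta)$ is the density of the configuration in $(0,t]$. The function $\mathrm e^{-(\bar\mu+\bar\nu)t}T_\nu w_t(\eta,(t,i))$ is the density of the first $|\eta|+1$ events. For fixed $|\eta|$, both are uniformly bounded, so Hellinger distance controls their $L^2$ distances. The empty configuration shows that $\bar\mu+\bar\nu$ changes by $O(\eps)$. Applying $T_{-\nu'}$, we conclude that
\begin{equation}\label{eq:approx}
(w_t'-T_\delta w_t)(\eta)\quad\text{and}\quad(w_t'-T_\delta w_t)(\eta,(t,i))\quad\text{are $O(\eps)$ in }L^2(\dd\eta\,\dd t),
\end{equation}
over $t\le L$ and configurations in $(0,t)$ of any fixed size.

We now repeat the derivation of \eqref{eq:one} with these errors. First, $\mu'-\mu=\delta+O(\eps)$, so $|b'-b|=O(\eps+|\delta|)$. Next, put $G_{ij}=\psi_i(b_i+h_{ij})-\psi_i(b_i)$. Then
\[
G_{ij}'(t)-G_{ij}(t)=-\frac{\delta_j\,G_{ij}(t)}{w_t'((0,j))}+O(\eps)\qquad\text{in }L^2(0,A).
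\]
The denominator is bounded below, and $|G_{ij}|\le C|h_{ij}|$. Since $\psi_i$ is $C^2$ with positive derivative,
\[
|h_{ij}'-h_{ij}|\le C\big(|G_{ij}'-G_{ij}|+|b_i'-b_i|\,|h_{ij}|\big).
\]
As $|h_{ij}|\le r$ on $\{h_{ij}^\circ=0\}$, we obtain
\begin{equation}\label{eq:rest}
\|\theta'-\theta\|_2\le C(\eps+|\delta|),\qquad\big\|(h_{ij}'-h_{ij})\mathbf 1_{h_{ij}^\circ=0}\big\|_2\le C(\eps+r|\delta|).
\end{equation}

\paragraph{Step 4: conclusion.}
By \eqref{eq:approx}, $\Pi_D^\theta(\delta)=\int_{U_D}[\Delta(w_t')-\Delta(w_t)]+O(\eps)$. As in \eqref{eq:detmodel},
\[
\Delta(w_t)=B\,\big(\psi_i(u+v)-\psi_i(u)\big),
\]
where $B=w_t(\zeta,\eta)w_t(\zeta,y)$, $u=b_i+S_i(t\mid\zeta,y)$ and $v=S_i(t\mid\omega)$. By \eqref{eq:probe}, $v$ involves only lags at which $h^\circ$ vanishes, so $|v|\le Cr$. Therefore
\[
|\Delta(w_t')-\Delta(w_t)|\le C\big(|v'-v|+r|u'-u|+r|B'-B|\big).
\]
The integrals of $|u'-u|$ and $|B'-B|$ over $U_D$ are $O(\|\theta'-\theta\|_2)$. With \eqref{eq:rest}, this gives $|\Pi_D^\theta(\delta)|\le C(\eps+r|\delta|)$. For small $r$, \eqref{eq:tri} now yields $|\delta|\le C\eps$, and \eqref{eq:rest} completes the proof. \qed

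\section{Proofs of Theorems~\ref{thm:rate} and~\ref{thm:mle}}\label{app:est}

Let $\Lambda=2\max_i\sup\psi_i$, and let $\Xi$ be a Poisson process with rate $\Lambda$ for each type. Construct $H$ by accepting each point $(t,i)$ of $\Xi$ with probability $\lambda_i(t)/\Lambda\le1/2$. The construction restarts after each gap of length $A$ in $\Xi$, so it gives the unique stationary process.

A cycle begins with an exponential waiting time whose rate is bounded below on $\cK$. It ends no later than the next gap of length $A$ in $\Xi+P$. So $\sigma_0$, the length $\ell$ of a cycle and its number of points $n$ have moments of all orders, uniformly on $\cK$. The same is then true of $M=(1+n+\ell)^2$.

\subsubsection*{Proof of Theorem~\ref{thm:rate}}

\emph{Upper bound.} Move $(b,h)$ along the segment from $\theta$ to $\theta'$, keeping $\nu$ fixed. Each non-zero term of the sum \eqref{eq:cycle} has logarithmic derivative at most $CM\|\theta-\theta'\|_\infty$ in absolute value, and hence so does $f_\theta$. This move costs at most $C\|\theta-\theta'\|_\infty$ in Hellinger distance. By coupling the Poisson processes, changing $\nu$ costs at most $C|\nu-\nu'|$ in total variation. Therefore
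\[
\hel(Q_\theta,Q_{\theta'})\le C\big(\|\theta-\theta'\|_\infty+|\nu-\nu'|^{1/2}\big).
\]
A H\"older ball has $\eps$-entropy $O(\eps^{-1/\beta})$ for the supremum norm. So $\{Q_\theta:\theta\in\cK_\beta\}$ has $\eps$-entropy $O(\eps^{-1/\beta})$ for $\hel$.

For a family with this entropy, \citet{Birge1983} provides an estimator based on $m$ independent observations, with values in the family, whose squared Hellinger risk is uniformly $O(m^{-2\beta/(2\beta+1)})$. Apply it to the first $m=\lfloor aT\rfloor$ cycles, where $a>0$ satisfies $a\sup_{\cK}\EE[\ell]\le1/2$. By Chebyshev's inequality, these cycles end before $T$ with probability $1-O(1/T)$. If they do not, output a fixed element of $\cK_\beta$. Proposition~\ref{prop:stab} gives the upper bound.

\emph{Lower bound.} Take two parameters that differ only in their kernels. Reveal $\Xi$, $P$, and all acceptance decisions from the last gap of length $A$ in $\Xi$ before time $0$ up to time $T$. The log-odds of acceptance are Lipschitz in the input. So the decision at a point $x$ contributes at most $C\|h-h'\|_\infty^2\,\Xi([t_x-A,t_x))^2$ to the Kullback--Leibler divergence. The total divergence is thus at most $C(T+1)\|h-h'\|_\infty^2$.

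Add to $h_{11}^\circ$ any subfamily of $m$ disjoint smooth bumps of width $A/m$ and height $c_0m^{-\beta}$. For small $c_0$, the resulting parameters lie in $V$. The Varshamov--Gilbert bound selects at least $2^{m/8}$ of them at mutual distances at least a constant times $c_0m^{-\beta}$. With $m=\lceil T^{1/(2\beta+1)}\rceil$, their divergences are at most $Cc_0^2m$. For small $c_0$, Fano's inequality gives the lower bound \citep[Chapter~2]{Tsybakov2009}. \qed

\subsubsection*{Proof of Theorem~\ref{thm:mle}}

The noise levels are bounded away from $0$ on the compact parameter set. By \eqref{eq:cycle}, the first and second derivatives of $u\mapsto\log f_{\theta(u)}$ are therefore bounded by $CM$ and $CM^2$. The uniform moment bounds show that the Fisher information is finite and continuous. So the cycle model is differentiable in quadratic mean \citep[Lemma~7.6]{vdV1998}, and
\[
\hel^2\big(Q_{\theta(u_0+sv)},Q_{\theta(u_0)}\big)=\tfrac14s^2\,v^\top Iv+o(s^2).
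\]
By Proposition~\ref{prop:stab} and the injectivity of the derivative, $I$ is positive definite. The same proposition shows that $Q_{\theta(u)}\ne Q_{\theta(u_0)}$ for $u\ne u_0$.

The number $m_T$ of complete cycles satisfies $m_T/T\to1/\EE[\ell]$ almost surely. The uniform strong law of large numbers gives $\hat u_T\to u_0$ almost surely, and it also applies to the Hessian of the log-likelihood. Let $Z_T$ be $T^{-1/2}$ times the sum of the scores of the complete cycles at $u_0$. By Anscombe's central limit theorem, $Z_T$ converges in law to $\mathcal N(0,I/\EE[\ell])$. Taylor's formula gives
\[
\sqrt T(\hat u_T-u_0)=\EE[\ell]\,I^{-1}Z_T+o_P(1).
\]

Finally, the likelihood of $N$ on $[0,T]$ is the product of three factors, for the initial segment $[0,\sigma_0]$, the complete cycles and the final incomplete cycle. Compare $u_0+v/\sqrt T$ with $u_0$. The construction from $\Xi$ shows that the law of the initial segment is continuous in total variation, so its log-likelihood ratio is $o_P(1)$. The log-likelihood ratio of the final segment is at most $CM|v|/\sqrt T$ in absolute value, where $M$ refers to the cycle containing $T$ and is tight. The total log-likelihood ratio is therefore
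\[
v^\top Z_T-\frac{v^\top Iv}{2\,\EE[\ell]}+o_P(1).
\]
This is local asymptotic normality, and the expansion of $\hat u_T$ above is that of an efficient estimator \citep[Chapter~8]{vdV1998}. \qed

\end{document}
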